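# Weak vs Strong Concept Shift beyond Isotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under concept shift, additional training data can make a predictor worse. For optimally tuned ridge regression with isotropic features, Nguyen, Schwab and Ngampruetikorn showed that in the thermodynamic limit this happens exactly when the alignment between training and test coefficients is below $1/2$. We determine what replaces this transition for arbitrary covariance and signal. At condition number $\chi$, the number $1/2$ splits into explicit thresholds, each best possible. For example, at alignment below $3/8+1/(8\chi)$, a positive optimal penalty always gives a predictor that is worse than using no data. When the noise keeps the optimal penalty positive, we also find the exact boundary for each problem and characterize when a single transition survives. We then show that, in large finite dimension, the monotonicity thresholds govern the effect of every individual sample. With one tuned penalty per eigenspace, the finite-dimensional learning curve obeys a sharp Descartes rule of signs.

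## 1 When more data hurts

A learner who is unaware of a distribution shift tunes its model for the training distribution. More data then fit the training concept better, which may or may not help once the input-label relationship has changed.

Nguyen, Schwab and Ngampruetikorn [1] studied this question for ridge regression. Suppose the coefficient vector is rescaled by $\kappa$ and rotated by $\theta$ at test time. For isotropic features, they found that the limiting risk decreases with sample size if $\kappa\cos\theta>1/2$ and increases if $\kappa\cos\theta<1/2$, whatever the signal-to-noise ratio. For features with two variance scales, they tuned the penalty numerically and observed nonmonotonic learning curves.

The limiting risk at a fixed penalty is known for general covariance [1, 2]. The difficulty lies in the tuning. The optimal penalty has no closed form and may vanish. Moreover, it does not minimize the shifted risk, so its variation with sample size affects the learning curve at first order. We handle this by comparing the decrease of in-distribution risk with the growth of the overlap between estimator and signal. The ratio of the two has sharp bounds that depend only on the condition number.

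Our contributions are:

1. We extend the transition to arbitrary covariance, signal and noise level, with best possible thresholds at every condition number (Theorem 1).
2. We give the exact boundary between helpful and harmful data, and show that a single transition occurs only for signals spread evenly over the spectrum (Theorem 2).
3. We prove that the monotonicity thresholds hold sample by sample in large finite dimension, simultaneously for all sample sizes (Theorem 3).
4. For structured penalties, we bound the number of turning points of the learning curve by the number of times the alignment crosses $1/2$. We also show that the isotropic transition is exact in every dimension (Theorem 4).

## 2 Regression setting

**Data.** We observe $N$ iid pairs with $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^P$ and $y=\beta^\top x+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma^2>0$. At test time $\beta$ is replaced by $\tilde\beta$. The eigenvalues of $\Sigma$ lie in $[s_-,s_+]\subset(0,\infty)$, and $\chi=s_+/s_-$.

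We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and normalize $\|\beta\|_\Sigma=1$, so the signal-to-noise ratio is $1/\sigma^2$. We set $\kappa=\|\tilde\beta\|_\Sigma$ and $\kappa\cos\theta=\beta^\top\Sigma\tilde\beta$, with $\theta\in[0,\pi]$.

**Model.** With inputs $X\in\mathbb R^{P\times N}$ and responses $Y\in\mathbb R^N$, the ridge estimator is
$$\hat\beta=(XX^\top+\lambda NI)^{-1}XY.$$

**Risk.** The prediction risk is $R(X)=\mathbf E[\|\hat\beta-\tilde\beta\|_\Sigma^2\mid X]$, with mean $R_N=\mathbf ER(X)$. It equals $\mathcal R_0=\kappa^2$ with no data and $\mathcal R_\infty=1-2\kappa\cos\theta+\kappa^2$ when $\hat\beta=\beta$.

**Alignment.** As $P\to\infty$ we keep $\kappa$ and $\theta$ fixed and assume that, for every continuous $\phi$,
$$
\tfrac1P\operatorname{Tr}\phi(\Sigma)\to\int\phi\,d\rho,\qquad
\beta^\top\Sigma\phi(\Sigma)\beta\to\int\phi\,d\pi,\qquad
\beta^\top\Sigma\phi(\Sigma)\tilde\beta\to\int\phi\,a\,d\pi .
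$$
Such limits always exist along a subsequence, with $\rho$ and $\pi$ probability measures. By Cauchy–Schwarz the density $a$ exists and satisfies $\int a^2d\pi\le\kappa^2$.

We call $a(s)$ the *alignment*. It is the value of $\kappa\cos\theta$ among features of variance $s$. It is constant, and equal to $\kappa\cos\theta$, when $\Sigma$ is isotropic or $\tilde\beta$ is a multiple of $\beta$. Inequalities for $a$ are meant $\pi$-almost everywhere.

## 3 High dimensional limit

Let $N/P\to\alpha\in(0,\infty)$. For $\mu>0$ put
$$
\ell=\frac{s}{s+\mu},\qquad u=1-\ell,\qquad d_j=\int\ell^j\,d\rho,\qquad b=\int u^2\,d\pi,\qquad M=\int u\,d\pi .
$$
Given $\lambda>0$, let $\mu$ be the unique positive solution of $\lambda=\mu(1-d_1/\alpha)$. The known risk formula ([1, §3], [2, Proposition 1]) reads
$$
R(X)\to\mathcal E-\sigma^2-2\int(1-a)\,u\,d\pi+\mathcal R_\infty,
\qquad
\mathcal E(\alpha,\mu)=\frac{\alpha(\sigma^2+b)}{\alpha-d_2}. \tag{1}
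$$
Here $\mathcal E-\sigma^2$ is the in-distribution risk, and $1-M$ is the overlap of the estimator with $\beta$.

Call $\mu>0$ *admissible* if $d_1(\mu)\le\alpha$. Equality corresponds to the ridgeless limit $\lambda=0^+$. Let $\mu^*(\alpha)$ be any admissible minimizer of $\mathcal E$, and let $\lambda^*(\alpha)$ be the corresponding penalty. The *learning curve* $\mathcal R(\alpha)$ is the limit (1) at $\mu^*(\alpha)$. This is the tuning rule of [1]. We assume neither uniqueness nor continuity of $\mu^*$.

### 3.1 Sharp thresholds

Define
$$
a_-=1-\frac\chi2,\qquad a_0=\frac38+\frac1{8\chi},\qquad
a_+=\begin{cases}1-\dfrac1{2\chi},&1\le\chi\le3,\\[6pt] \dfrac{2+\chi}6,&3\le\chi\le4,\\[6pt] 1,&\chi\ge4.\end{cases}
$$

**Theorem 1.** *For every $\rho$, $\pi$ and $\sigma^2>0$:*

*(a) If $a>a_+$, then $\mathcal R$ is strictly decreasing.*

*(b) If $a<a_-$, then $\mathcal R$ is strictly increasing.*

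*(c) If $a<a_0$, then $\mathcal R(\alpha)>\mathcal R_0$ whenever $\lambda^*(\alpha)>0$. If $a<1/(2\chi)$, then $\mathcal R(\alpha)>\mathcal R_0$ for all $\alpha$.*

*All four constants are best possible for every $\chi$. That is, for any constant $a$ strictly on the other side of a threshold, the conclusion fails for some problem with condition number at most $\chi$ and $\tilde\beta=a\beta$.*

At $\chi=1$ all four constants equal $1/2$, and we recover the transition of [1]. With anisotropy, the statements that more data hurts and that any data hurts have different thresholds.

| $\chi$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| more data helps, above $a_+$ | 1/2 | 3/4 | 5/6 | 1 | 1 |
| any data hurts when $\lambda^*>0$, below $a_0$ | 1/2 | 7/16 | 5/12 | 13/32 | 3/8 |
| more data hurts, below $a_-$ | 1/2 | 0 | −1/2 | −1 | $-\infty$ |

If only $\kappa$ and $\theta$ are known, the conclusions of (a) and (b) hold under the respective sufficient conditions
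$$
\kappa\cos\theta-\tfrac{\chi-1}{2\sqrt\chi}\,\kappa\sin\theta>a_+,
\qquad
\kappa\cos\theta+\tfrac{\chi-1}{2\sqrt\chi}\,\kappa\sin\theta<a_- . \tag{2}
$$

### 3.2 The boundary for a given problem

Introduce the probability measures $dp\propto u\ell\,d\pi$ and $dq\propto\ell^2d\rho$. Write $p_j=\int u^jdp$ and $q_j=\int u^jdq$, and set
$$
J(\mu)=\frac{p_1}{q_1}\Big(1-3\frac{p_2}{p_1}+3\frac{q_2}{q_1}\Big),
\qquad
\eta(\mu)=\frac{\int u^2\ell\,d\pi}{\int u\ell^2\,d\rho}.
$$
The optimal penalty is positive for all $\alpha$ once $\sigma^2$ exceeds
$$
\sigma_c^2=\max\Big\{0,\ \sup_{\mu>0}\big[\eta(d_1-d_2)-b\big]\Big\}.
$$
We always have $\sigma_c^2\le\chi-1$. We have $\sigma_c=0$ if $d\pi=s\,w(s)\,d\rho$ with $w$ nonincreasing, which covers the isotropic and two-scale examples of [1]. These facts are proved in Appendix A.4.

Call the signal *flat* if $d\pi\propto s\,d\rho$. This means that the coefficients have the same mean square at every scale.

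**Theorem 2.** *Let $\sigma^2>\sigma_c^2$.*

*(a) For almost every $\alpha$, the derivative $\mathcal R'(\alpha)$ exists and has the sign of*
$$
1-\tfrac12J-\int a\,dp,\qquad\text{evaluated at }\mu^*(\alpha). \tag{3}
$$
*This holds for all sufficiently small and all sufficiently large $\alpha$. It holds for every $\alpha$ if $J>0$ throughout, in particular if $\chi<4$.*

*(b) Any two noise levels above $\sigma_c^2$ give the same learning curve, up to an increasing homeomorphism of the $\alpha$ axis and the choice among tied minimizers.*

*(c) If the signal is flat and $a$ is constant, $\mathcal R$ is monotone, with a transition at $a=1/2$. If the signal is not flat, $\mathcal R$ is nonmonotone for all constant $a$ in an open interval with endpoint $1/2$.*

The limiting values of $J$ are
$$
J(\infty)=1,\qquad J(0^+)=\frac{\int s^{-2}d\pi}{\int s^{-1}d\pi\int s^{-1}d\rho}. \tag{4}
$$
Consider the two-scale example of [1], with variance ratio $10$ and equal weights in both $\rho$ and $\pi$. There $J(0^+)=202/121$. Hence uniform shrinkage $\tilde\beta=\kappa\beta$ with $20/121<\kappa<1/2$ makes the risk rise initially and fall eventually, at every noise level. Nonmonotonicity therefore does not require a shift that treats the scales differently.

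## 4 Finite dimensions

Convergence of the risk does not determine the effect of one additional sample, since that effect itself tends to zero. We now control it directly.

Let $\Sigma$ have eigenvalues $s_1,\dots,s_K$, with eigenprojections $\Pi_k$ of rank $\rho_kP$. Put $\pi_k=\beta^\top\Sigma\Pi_k\beta>0$ and $a_k=\beta^\top\Sigma\Pi_k\tilde\beta/\pi_k$. The numbers $K$, $s_k$, $\rho_k>0$, $\pi_k$ and $a_k$ are fixed, and $P$ ranges over values for which the ranks are integers.

### 4.1 A single penalty

**Theorem 3.** *Let $\sigma^2>\sigma_c^2$, and use the penalty $\lambda^*(N/P)$ at sample size $N$. If every $a_k>a_+$, there is $P_0$ such that*
$$R_{N+1}<R_N\qquad\text{for all }P\ge P_0\text{ and all }N\ge0.$$
*If every $a_k<a_-$, the same holds with $R_{N+1}>R_N$.*

### 4.2 Structured penalties

The transformer experiments of [1] are compared with ridge regression using a separate penalty for each scale,
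$$
\hat\beta=\Big(XX^\top+P\sum_ks_k\tau_k\Pi_k\Big)^{-1}XY. \tag{5}
$$
The choice $\tau_k=\sigma^2\rho_k/\pi_k$ minimizes the mean in-distribution risk at every $N$ and $P$ (Appendix C.1), and we use it here. For a flat signal, (5) is then ordinary optimally tuned ridge regression.

Order the scales by decreasing signal per feature, so that $\tau_1<\dots<\tau_K$. Scales with equal $\tau_k$ are merged, and their alignments are averaged with weights $\pi_k$. Zeros are ignored when counting sign changes.

**Theorem 4.** *(a) For every $N\ge0$ and every $P$,*
$$
R_N-R_{N+1}=\sigma^2\sum_k\rho_k(2a_k-1)\,C_{Nk}, \tag{6}
$$
*where $C_{Nk}>0$ does not depend on $\tilde\beta$. For isotropic features, every sample therefore helps, has no effect, or hurts according as $\kappa\cos\theta$ is above, at, or below $1/2$.*

*There is also $P_0$, depending only on the $\rho_k$ and $\tau_k$, such that the following hold for all $P\ge P_0$.*

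*(b) For every $\tilde\beta$, the sequence $(R_N-R_{N+1})_{N\ge0}$ has at most as many sign changes as $(2a_1-1,\dots,2a_K-1)$. If the counts agree, the first nonzero terms have the same sign.*

*(c) For any $S\le K-1$ and integers $1\le N_1<\dots<N_S$, some shift with $S$ sign changes has a learning curve that changes direction exactly at $N_1,\dots,N_S$.*

For instance, suppose the strongest features are robust ($a_k=1$) and the rest become uninformative ($a_k=0$). Then the learning curve is monotone or U-shaped, however many scales there are.

## 5 Related works

The closest work is [1], from which we take the model and the tuning rule. Patil, Du and Tibshirani [2] prove (1) under more general shifts. They also show that the risk is monotone in $\alpha$ when the penalty is tuned for the *test* distribution. That is a different learning curve, and it has no strong shift regime. Patil and Du [3] prove monotonicity without shift. Coqueret and Laguerre [4] study prediction risk and portfolio returns under coefficient drift at a given penalty. We know of no earlier thresholds for the in-distribution tuned learning curve with general covariance.

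In-distribution tuning is analyzed in [5, 6]. Wu and Xu [6] relate the sign of the optimal penalty to the ordering of signal and variance, which is the idea behind our condition for $\sigma_c=0$. They also study weighted penalties. Stark, Köstenberger and Dörnemann [7] show that flat signals are the ones for which ridge regression is optimal among continuous spectral filters. Theorem 2(c) characterizes the same class through concept shift.

Theorem 4(a) is a short extension of the symmetry argument of Nakkiran et al. [8]. Nonasymptotic deterministic equivalents, such as those in [9], bound the risk itself and do not give the sign of its one-sample increments. Total positivity is a classical tool for counting turning points [10]; see [11] for an application to yield curves. Our contribution there is to establish it for the finite-dimensional matrix $C$.

## 6 Conclusion and outlook

Away from isotropy, the transition at $1/2$ generally opens into a nonmonotonic phase, and Theorem 1 gives the largest possible extent of that phase. Tuning a separate penalty for each scale restores the threshold $1/2$ scale by scale, in the form of a rule of signs.

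The dimension $P_0$ in Theorems 3 and 4 comes from a compactness argument and is not explicit. Whether the rule of signs holds in every dimension remains open.

## Appendix A: Tuned risk in the thermodynamic limit

Write $D=\mu\,d/d\mu$. From $Du=u\ell$ we obtain
$$
DM=\int u\ell\,d\pi,\qquad Db=2p_1DM,\qquad Dd_1=-(d_1-d_2),\qquad Dd_2=-2q_1d_2 .
$$
Consequently
$$
\eta=-\frac{Db}{Dd_2}=\frac{DM}{d_2}\,\frac{p_1}{q_1}
=\mu\,\frac{\int s(s+\mu)^{-3}d\pi}{\int s^2(s+\mu)^{-3}d\rho}. \tag{7}
$$
In particular, $\eta/\mu$ is bounded above and away from zero.

Define $A(\mu)=d_2+(\sigma^2+b)/\eta$, so that $A(0^+)=\infty$ and $A(\infty)=0$. The identities $D(u^2\ell)=u^2\ell(2-3u)$ and $D(u\ell^2)=u\ell^2(1-3u)$ give $D\log\eta=1-3p_2/p_1+3q_2/q_1$. Hence
$$
D(b+\eta d_2)=d_2D\eta=J\,DM,\qquad DA=-\frac{\sigma^2+b}{\eta^2}\,D\eta . \tag{8}
$$

### A.1 The optimal penalty

Put $\varepsilon=\mathcal E/\alpha=(\sigma^2+b)/(\alpha-d_2)$, so that $\mathcal E=\sigma^2+b+\varepsilon d_2$.

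**Lemma 1.** *A minimizer $\mu^*$ exists, and it satisfies one of the following:*

- *$\lambda^*>0$, $\alpha=A>d_1$ and $\varepsilon=\eta$;*
- *$\lambda^*=0$, $\alpha=d_1\ge A$ and $\varepsilon\le\eta$.*

*The function $\mu^*$ is strictly decreasing, with limits $\infty$ and $0$. It is locally Lipschitz if $J>0$ everywhere. The function $\mathcal E^*(\alpha)=\mathcal E(\alpha,\mu^*(\alpha))$ is always strictly decreasing and locally Lipschitz.*

*Proof.* At fixed $\alpha$,
$$D\varepsilon=\frac{|Dd_2|\,(\eta-\varepsilon)}{\alpha-d_2},\qquad \eta-\varepsilon=\frac{\eta\,(\alpha-A)}{\alpha-d_2}.$$
The limits of $A$ give existence, and the first-order conditions give the two alternatives. In both cases $\alpha=\max(A,d_1)$ at $\mu^*$. So $\mu^*$ is injective and has the stated limits. If $J>0$ everywhere, both $A$ and $d_1$ have negative derivatives, and the inverse of their maximum is locally Lipschitz.

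Let $\alpha_1<\alpha_2$ and $\mu_i=\mu^*(\alpha_i)$. If $\mu_1<\mu_2$, both values are admissible at both sample sizes. Multiplying the two optimality inequalities then gives
$$
(\alpha_1-d_2(\mu_2))(\alpha_2-d_2(\mu_1))\le(\alpha_1-d_2(\mu_1))(\alpha_2-d_2(\mu_2)).
$$
This says $(\alpha_2-\alpha_1)(d_2(\mu_1)-d_2(\mu_2))\le0$, which is false. Thus $\mu_1>\mu_2$.

Since $\mu_1$ is admissible at $\alpha_2$, we have $\mathcal E^*(\alpha_2)\le\mathcal E(\alpha_2,\mu_1)<\mathcal E^*(\alpha_1)$. For the Lipschitz bound, let $\bar\mu\in[\mu_2,\mu_1]$ be the smallest value in this interval that is admissible at $\alpha_1$. Then $d_1(\mu_2)-d_1(\bar\mu)\le\alpha_2-\alpha_1$, so locally $\bar\mu-\mu_2=O(\alpha_2-\alpha_1)$. The denominators $\alpha-d_2\ge d_1-d_2$ are locally bounded away from zero. Therefore
$$\mathcal E^*(\alpha_1)-\mathcal E^*(\alpha_2)\le\mathcal E(\alpha_1,\bar\mu)-\mathcal E(\alpha_2,\mu_2)=O(\alpha_2-\alpha_1).\qquad\square$$

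### A.2 Risk versus overlap

Let $J_-=\min\{1/\chi,(4-\chi)/3\}$, so that $a_+=1-\frac12\max(J_-,0)$. Subscripts min and max refer to extremes over $s\in[s_-,s_+]$.

**Lemma 2.** *For every $\mu$, we have $J_-\le J\le\chi$.*

*Proof.* Since $q_1$ is an average of $u$, we can write $q_1=\mu/(\bar s+\mu)$ with $\bar s\in[s_-,s_+]$. With $r=\bar s/s\in[1/\chi,\chi]$,
$$
\frac u{q_1}=1+(r-1)\ell,\qquad J=\int\frac u{q_1}\Big(1-3u+3\frac{q_2}{q_1}\Big)dp. \tag{9}
$$
Because $q_2\ge q_1^2$, the integrand is at least
$$
1+(r-1)(1-u)(1-3u). \tag{10}
$$
The product $(1-u)(1-3u)$ lies in $[-1/3,1]$, so (10) is at least $J_-$.

Because $q_2/q_1\le u_{\max}$ and $q_1\ge u_{\min}$, the integrand is at most $[u+3u(u_{\max}-u)]/u_{\min}$. We also have $3u(1-u_{\max})\le3u(1-u)<1$. Hence
$$
u+3u(u_{\max}-u)\le u+\frac{u_{\max}-u}{1-u_{\max}}
=\frac{u_{\max}(1-u)}{1-u_{\max}}
\le\frac{u_{\max}(1-u_{\min})}{1-u_{\max}}=\chi u_{\min}.\qquad\square
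$$

For $\alpha_1<\alpha_2$, write $\Delta f=f(\alpha_1)-f(\alpha_2)$, with all quantities evaluated at $\mu^*$. By Lemma 1, $\Delta u>0$ for every $s$.

**Lemma 3.** $\ \max(J_-,0)\,\Delta M\le\Delta\mathcal E^*\le\chi\,\Delta M$.

*Proof.* The monotone function $\mu^*$ is differentiable almost everywhere. We show that at every point of differentiability,
$$
\frac{d\mathcal E^*}{d\alpha}=\hat J\,\frac{dM}{d\alpha}\quad\text{for some }\hat J\in[J_-,\chi]. \tag{11}
$$

If $\lambda^*>0$ at this point, the same is true nearby, and there $\mathcal E^*=\sigma^2+b+\eta d_2$. Then (8) and Lemma 2 give (11) with $\hat J=J$.

If $\lambda^*=0$, the nonpositive function $d_1(\mu^*(\alpha))-\alpha$ has a maximum at this point, so its derivative vanishes. We may therefore differentiate along the curve $\alpha=d_1(\mu)$. The two expressions $\mathcal E=\sigma^2+b+\varepsilon d_2$ and $\mathcal E=\varepsilon d_1$ give
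$$
D\mathcal E=2q_1d_2(\eta-\varepsilon)+d_2D\varepsilon,\qquad
D\mathcal E=-\varepsilon(d_1-d_2)+d_1D\varepsilon .
$$
Put $\bar\varepsilon=\varepsilon d_2/DM$ and $\bar\eta=\eta d_2/DM=p_1/q_1$, so that $\bar\varepsilon\le\bar\eta$. Eliminating $D\varepsilon$ yields
$$
\hat J=\bar\varepsilon+2c\,(\bar\eta-\bar\varepsilon),\qquad c=\frac{d_1(d_2-d_3)}{d_2(d_1-d_2)}.
$$
Here $0\le c\le1$, because $d_2^2\le d_1d_3$.

Let $y=\ell_{\min}/\ell_{\max}$. From $\varepsilon\ge b/(d_1-d_2)$ and $u/\ell=\mu/s$ we get
$$
\bar\varepsilon\ \ge\ \bar\varepsilon_0:=\frac{b\,d_2}{(d_1-d_2)DM}
=\frac{\int(u/\ell)\,dp}{\int(u/\ell)\,dq}\ \ge\ \max\{1/\chi,\ y\bar\eta\}. \tag{12}
$$
Also $\bar\eta\le u_{\max}/u_{\min}=\chi y$. It follows that
$$1/\chi\le\bar\varepsilon\le\hat J\le2\bar\eta-\bar\varepsilon\le\chi y(2-y)\le\chi,$$
which proves (11).

Now integrate (11). The function $\mathcal E^*$ is absolutely continuous, and monotonicity of $M$ gives $\int_{\alpha_1}^{\alpha_2}|dM/d\alpha|\,d\alpha\le\Delta M$. This proves the upper bound. If $\chi<4$, Lemmas 1 and 2 show that $M$ is absolutely continuous too, which proves the lower bound. If $\chi\ge4$, the lower bound says only that $\Delta\mathcal E^*\ge0$. $\square$

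### A.3 The thresholds in Theorem 1

By (1),
$$
\Delta\mathcal R=\Delta\mathcal E^*-2\int(1-a)\,\Delta u\,d\pi .
$$
Lemma 3 therefore gives
$$
2\int(a-a_+)\,\Delta u\,d\pi\ \le\ \Delta\mathcal R\ \le\ 2\int(a-a_-)\,\Delta u\,d\pi, \tag{13}
$$
which proves (a) and (b).

To obtain (2), consider the density $w=\Delta u/\Delta M\propto s/[(s+\mu_1)(s+\mu_2)]$. It satisfies $|d\log w/d\log s|\le1$, so its values lie in some interval $[w_0,\chi w_0]$. Its mean under $\pi$ is one, so its variance is at most $(\chi w_0-1)(1-w_0)\le(\chi-1)^2/(4\chi)$. The alignment has mean $\kappa\cos\theta$ and variance at most $\kappa^2\sin^2\theta$. Applying Cauchy–Schwarz to the covariance of $a$ and $w$ in (13) gives (2).

For (c), rewrite (1) as
$$
\mathcal R-\mathcal R_0=\int\ell^2d\pi+\varepsilon d_2-2\int a\ell\,d\pi. \tag{14}
$$
If $\lambda^*>0$, then $\varepsilon d_2=\eta d_2=\int u\ell\,(u/q_1)\,d\pi$. By (9),
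$$
\mathcal R-\mathcal R_0=\int\ell\,\big[1+(r-1)u\ell-2a\big]\,d\pi. \tag{15}
$$
Since $u\ell\le1/4$ and $r\ge1/\chi$, the bracket is at least $2(a_0-a)$.

If $\lambda^*=0$, then (12) gives $\varepsilon d_2\ge\chi^{-1}\int u\ell\,d\pi$. So (14) is at least $\int\ell\,(1/\chi-2a)\,d\pi$. As $1/(2\chi)\le a_0$, both claims in (c) follow. Sharpness is proved in A.5.

### A.4 Proof of Theorem 2

The condition $\sigma^2>\sigma_c^2$ implies $A>d_1$ everywhere, so $\lambda^*>0$ and $A(\mu^*)=\alpha$. The bounds on $\bar\varepsilon_0$ in (12) hold for every $\mu$. They give $\eta(d_1-d_2)/b=\bar\eta/\bar\varepsilon_0\le1/y\le\chi$, and hence $\sigma_c^2\le\chi-1$.

If $d\pi=s\,w(s)\,d\rho$, then
$$
\frac\eta\mu=\frac{\int wu\ell^2d\rho}{\int u\ell^2d\rho},\qquad
\frac{b}{\mu(d_1-d_2)}=\frac{\int wu\ell\,d\rho}{\int u\ell\,d\rho}.
$$
Since $\ell$ increases with $s$, Chebyshev's association inequality shows that the first ratio is at most the second when $w$ is nonincreasing. In that case $\sigma_c=0$.

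**(a)** Wherever $\mu^*$ is differentiable, the relation $A(\mu^*)=\alpha$ forces its derivative to be nonzero, hence negative. By (1) and (8),
$$\mathcal R'=\Big(J-2+2\int a\,dp\Big)\frac{dM}{d\alpha},$$
which has the sign of (3).

The limits (4) follow from $u\to1$ as $\mu\to\infty$ and $u\sim\mu/s$ as $\mu\to0$. Both limits are positive, so $DA<0$ near both ends. In between, $A$ is bounded away from $0$ and $\infty$. Thus $\mu^*$ is a smooth inverse of $A$ for small and for large $\alpha$. If $J>0$ everywhere, this holds for all $\alpha$.

**(b)** We use Dinkelbach's linearization of a ratio [12]. For $e>0$, let $F(e)=\min_{\mu>0}(b+ed_2)$, which does not involve $\sigma$. The derivative of $b+ed_2$ has the sign of $\eta-e$. So the minimum is attained, and every minimizer has $\eta=e$.

The function $F$ is concave with values in $[0,1]$, and $F(e)/e$ is nonincreasing. Therefore $e\mapsto\alpha=(\sigma^2+F(e))/e$ is a decreasing homeomorphism of $(0,\infty)$.

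At this $\alpha$, every admissible $\mu$ satisfies $\sigma^2+b+ed_2\ge\alpha e$, that is, $\mathcal E\ge\alpha e$. Equality holds exactly at the minimizers defining $F(e)$. These minimizers are admissible because they have $\alpha=A>d_1$. They are therefore exactly the possible values of $\mu^*$, and
$$\mathcal R=F(e)-2\int(1-a)u\,d\pi+\mathcal R_\infty.$$
As a function of $e$, this is independent of $\sigma$.

**(c)** For a flat signal, $p=q$ and $J\equiv1$, so (a) gives the claim.

Conversely, suppose $J\equiv1$ for all large $\mu$. By (8), $b+\eta d_2-M$ is constant there, and its limit at infinity is zero. Thus $\eta d_2=M-b=DM$, which by (7) means $p_1=q_1$. Now
$$
D\log\int\frac{s\,d\pi}{(s+\mu)^2}=-2p_1,\qquad D\log\int\frac{s^2d\rho}{(s+\mu)^2}=-2q_1,
$$
so the two integrals are proportional. Expanding in $1/\mu$ shows that $s\,d\pi$ and $s^2d\rho$ have proportional moments. They have compact support, so the signal is flat.

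For a signal that is not flat, there is consequently a large $\mu_0$, on the smooth part of the path, with $J(\mu_0)\ne1$. If $2(1-a)$ lies strictly between $J(\mu_0)$ and $J(\infty)=1$, then (3) takes both signs. $\square$

### A.5 Sharpness in Theorem 1

For a unit vector $v$, take $\Sigma=r(I-vv^\top)+vv^\top$, $\beta=v$ and $\tilde\beta=a\beta$, with $r\in[1/\chi,\chi]$. Then $\rho=\delta_r$ and $\pi=\delta_1$, and $J$ equals (10).

First let $\sigma^2>\chi-1$. If $r<4$, then $J>0$ and the path visits every $u\in(0,1)$. For any $r$, it visits all small $u$ smoothly. By (3), the risk increases where $a<1-J/2$ and decreases where $a>1-J/2$.

- **The constant $a_+$.** For $\chi\le3$, take $r=1/\chi$ and $u\to0$, so that $J\to1/\chi$. For $3\le\chi<4$, take $r=\chi$ and $u=2/3$, so that $J=(4-\chi)/3$. For $\chi\ge4$, keep $u=2/3$ and let $r\uparrow4$.
- **The constant $a_-$.** Take $r=\chi$ and $u\to0$, so that $J\to\chi$.
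- **The constant $a_0$.** Take $r=1/\chi$ and $u=1/2$. Then (15) gives $\mathcal R-\mathcal R_0=a_0-a$.

For the constant $1/(2\chi)$ we may assume $\chi>1$. Take $r=1/\chi$, fix $\mu$, set $\alpha=d_1(\mu)$ and let $\sigma\to0$. Then
$$\bar\varepsilon\to\bar\varepsilon_0=r<1+(r-1)\ell=\bar\eta,$$
so eventually $A(\mu)<d_1(\mu)$. Since $J>0$, the function $\max(A,d_1)$ is injective, and $\mu=\mu^*(\alpha)$. By (14), $\mathcal R-\mathcal R_0\to\ell(\ell+u/\chi-2a)$. This is negative when $a>1/(2\chi)$ and $\mu$ is large. $\square$

## Appendix B: Sample-size differences of random matrix traces

Let $W_L=\sum_{i\le L}z_iz_i^\top$, where the $z_i$ are independent standard Gaussian vectors in $\mathbb R^P$. Let $T=\sum_k\tau_k\Pi_k\succ0$, $\operatorname{tr}=P^{-1}\operatorname{Tr}$, and $\nabla f(L)=f(L+1)-f(L)$.

Fix a scale $n\ge P$ and put $\gamma=P/n$. For $W\succeq0$ we use the resolvent $H=(\gamma T+W/n)^{-1}$. When $W$ is invertible, we may also use $H_0=(W/n)^{-1}$. Let $\omega(W)$ be one plus the largest norm of the resolvents in use.

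A *word* is a product of these resolvents and the $\Pi_k$. Let $\mathcal A$ be the set of polynomials in the following quantities:

- $\gamma$ and $1/P$;
- the normalized traces of words;
- $(1+\gamma\operatorname{tr}Q)^{-1}$, for each resolvent $Q$ in use.

Note that $1/n=\gamma/P$ belongs to $\mathcal A$. Every $\Phi\in\mathcal A$ is $O(\omega^C)$ for some $C$. Here and below, constants do not depend on $n$, $P$, $T$ or $W$. Define
$$\mathcal L\Phi(W)=n\big[\mathbf E_z\Phi(W+zz^\top)-\Phi(W)\big].$$

**Lemma 4.** *For every $\Phi\in\mathcal A$ and $j\ge0$, there is $C$ such that $|\mathcal L^j\Phi|\le C\omega^C$.*

*Proof.* We first show that for every $r\ge1$,
$$
\mathcal L\Phi=\Phi_r+O(n^{-r}\omega^C)\quad\text{for some }\Phi_r\in\mathcal A. \tag{16}
$$
For a word $w$, put $\zeta_w=z^\top wz/P$. All its moments are $O(\omega^C)$. Adding $zz^\top$ to $W$ changes a resolvent $Q$ by
$$-\frac1n\,\frac{Qzz^\top Q}{1+\gamma\zeta_Q}.$$
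Expand the trace of a word accordingly. A term with $k\ge1$ such replacements equals $\pm\gamma^{k-1}/n$ times $k$ factors of the form $\zeta_w$ and $k$ factors of the form $(1+\gamma\zeta_Q)^{-1}\le1$. So each normalized trace changes by $1/n$ times a polynomial in $\gamma$ and these factors.

Next, Taylor expand $\Phi$ to order $r$ in the trace increments. Its partial derivatives belong to $\mathcal A$. They remain $O(\omega^C)$ on the segment between the old and new traces, because $\operatorname{tr}Q\ge0$ and $\omega(W+zz^\top)\le\omega(W)$. The remainder thus contributes $O(n^{-r}\omega^C)$ to $\mathcal L\Phi$.

In the remaining terms, put $\delta=\gamma(\zeta_Q-\operatorname{tr}Q)$ and use
$$
\Big|\frac1{1+\gamma\zeta_Q}-\sum_{i<2r}\frac{(-\delta)^i}{(1+\gamma\operatorname{tr}Q)^{i+1}}\Big|\le\delta^{2r}.
$$
The variable $\delta$ is a centered Gaussian quadratic form, so each of its $L^k$ norms is $O(\|Q\|_F/n)=O(\omega n^{-1/2})$. By Hölder's inequality, this substitution also costs $O(n^{-r}\omega^C)$.

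What remains is a polynomial in the $\zeta_w$ with coefficients in $\mathcal A$. By Wick's formula, the mean of a product of $k$ such variables is $P^{-k}$ times a sum of products of at most $k$ unnormalized traces of words. This mean belongs to $\mathcal A$, which proves (16).

Finally, $\omega(W+zz^\top)\le\omega(W)$ implies that $\mathcal L$ maps a function bounded by $c\,\omega^C$ to one bounded by $2nc\,\omega^C$. Taking $r=j$ in (16) gives $\mathcal L^j\Phi=\mathcal L^{j-1}\Phi_j+O(\omega^C)$. The lemma follows by induction on $j$. $\square$

Every sequence $(P,N)$ with $P\to\infty$ has a subsequence of one of two types.

- **Regime I:** $N/P\to x_0\in[0,\infty)$. We take $n=P$ and use only $H$. Then $\omega$ is bounded, provided $T$ stays bounded away from zero.
- **Regime II:** $N/P\to\infty$. We take $n=N$ and $x_0=1$, and use both $H$ and $H_0$.

In Regime II we need two standard facts about a standard Gaussian $P\times n$ matrix $Z$. First, for $t\ge1$ and $n-P\ge4$,
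$$\Pr\Big\{\|Z^\dagger\|\ge\frac{\mathrm e\sqrt n}{n-P+1}\,t\Big\}\le t^{-(n-P+1)}$$
[13, Proposition 10.4]. Second, all its singular values lie within $\sqrt P+t$ of $\sqrt n$ with probability at least $1-2\mathrm e^{-t^2/2}$ [14].

The first fact bounds each fixed moment of $\omega(W_L)$ for large $P$, uniformly in $L\ge n$. Together, the two facts give
$$
\|H-x^{-1}I\|\to0,\quad\|H_0-x^{-1}I\|\to0\quad\text{in all moments, when }L\ge n\text{ and }L/n\to x. \tag{17}
$$

**Lemma 5.** *In either regime, let $\Phi$ be a linear combination, with bounded coefficients, of finitely many fixed elements of $\mathcal A$. Suppose $\mathbf E\Phi(W_L)\to f(x)$ whenever $L/n\to x\in(x_0,x_0+1)$, where $f$ is smooth on $[x_0,x_0+1]$. Then*
$$n^j\nabla^j\,\mathbf E\Phi(W_N)\to f^{(j)}(x_0)\qquad\text{for every }j\ge0,$$
*where $n$ is held fixed when taking differences.*

*Proof.* We have $n^j\nabla^j\mathbf E\Phi(W_L)=\mathbf E\mathcal L^j\Phi(W_L)$. By Lemma 4 this is bounded for $N\le L\le N+n$. Interpolate it linearly as a function of $(L-N)/n\in[0,1]$. The bound for $j+1$ makes the $j$th interpolant uniformly Lipschitz.

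By Arzelà–Ascoli, every subsequence has a further subsequence along which each interpolant converges uniformly. Telescoping shows that each limit is the derivative of the preceding one. The limit for $j=0$ is $f(x_0+\cdot)$, which identifies all the others. $\square$

## Appendix C: Risk in finite dimensions

### C.1 An exact formula

Consider (5) with arbitrary $\tau_k>0$. Write $X=\Sigma^{1/2}Z$, $v=\Sigma^{1/2}\beta$ and $G_N=(T+W_N/P)^{-1}$, where $W_N=ZZ^\top$. With $\xi$ the vector of training noise,
$$\Sigma^{1/2}\hat\beta-v=-G_NTv+G_NZ\xi/P.$$
Given $Z$, the second term has mean zero and mean squared norm $\sigma^2\operatorname{tr}(G_N-G_NTG_N)$.

Invariance under orthogonal maps of each eigenspace gives $\mathbf EG_N=\sum_kg_k(N)\Pi_k$ and $\mathbf EG_N^2=\sum_kh_k(N)\Pi_k$. Hence
$$
R_N=\mathcal R_\infty+\sum_k\Big[\tau_k(\pi_k\tau_k-\sigma^2\rho_k)\,h_k+\big(\sigma^2\rho_k-2(1-a_k)\pi_k\tau_k\big)\,g_k\Big]. \tag{18}
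$$

Without shift, (18) depends on $v$ only through the $\pi_k$, and is affine in them. It therefore equals its average over $v\sim\mathcal N\big(0,\sum_k\pi_k\Pi_k/(\rho_kP)\big)$. The choice $\tau_k=\sigma^2\rho_k/\pi_k$ gives the posterior mean under this prior, so it is optimal.

With this choice, (18) becomes $R_N=\mathcal R_\infty+\sigma^2\sum_k\rho_k(2a_k-1)g_k(N)$. This gives (6) with $C_{Nk}=-\nabla g_k(N)$. These numbers are positive because
$$\mathbf E(G_N-G_{N+1})=\mathbf E\,\frac{G_Nzz^\top G_N}{P+z^\top G_Nz}\succ0 .$$
Theorem 4(a) follows. $\square$

### C.2 Proof of Theorem 3

A single penalty corresponds to $\tau_k=t/s_k$, where $t=\lambda N/P$. Write $R_N(t)$ for (18), and $\mathcal R(\alpha,t)$ for (1) at $\lambda=t/\alpha$. Put
$$e_N(t)=R_N(t)-\mathcal R(N/P,t).$$

**Step 1: uniform error bounds.** Fix a compact interval $\mathcal I\subset(0,\infty)$ of positive length. We claim that as $P\to\infty$, uniformly in $N\ge0$ and $t\in\mathcal I$,
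$$
\partial_te_N(t)=o(1),\qquad \nabla e_N(t)=o(1)\,\frac{P}{(N+P)^2}. \tag{19}
$$

The function $\mathcal R$ is smooth in $(1/(1+\alpha),t)\in[0,1]\times\mathcal I$. To see this, apply the implicit function theorem to $\alpha=t/\mu+d_1$, using the variable $1/\mu$ near $\alpha=0$ and the variables $\mu$ and $1/\alpha$ near $\alpha=\infty$. At infinity,
$$\mathcal R=\mathcal R_\infty+c/\alpha+O(\alpha^{-2}),\qquad c=\sigma^2-2\sum_k(1-a_k)\pi_k\tau_k .$$
By (18) and $\|G_N\|\le s_+/t$, the function $R_N(t)$ and its first two $t$-derivatives are uniformly bounded. The conditional risk $R(X)$ is uniformly bounded too.

It suffices to consider sequences in Regime I or II along which $t$ converges.

In Regime I, (1) and bounded convergence verify the hypothesis of Lemma 5 for $R_L(t)$. The cases $j=0$ and $j=1$ give $e_N\to0$ and $P\nabla e_N\to0$.

In Regime II we have $G_L=\gamma H$. By (18), $(R_L-\mathcal R_\infty)/\gamma$ has the form required by Lemma 5, and by (17) it converges to $c/x$. Hence $R_N\to\mathcal R_\infty$ and $(N^2/P)\nabla R_N\to-c$. The same two limits hold for $\mathcal R(N/P,t)$.

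This proves the second claim in (19) and shows that $e_N\to0$ uniformly. Since $\partial_t^2e_N$ is uniformly bounded, the first claim follows as well.

**Step 2: following the tuned path.** On this path,
$$t=\mu(A-d_1)=\frac\mu\eta\big[\sigma^2+b-\eta(d_1-d_2)\big]\ge\frac\mu\eta(\sigma^2-\sigma_c^2),$$
so $t$ is bounded away from zero.

Use the variable $\nu=\mu/(1+\mu)\in[0,1]$. By (7), $\eta/\mu$ is smooth and positive on this closed interval. The function $\mu(d_1-d_2)=\int su^2d\rho$ is smooth there too. Hence both $t$ and
$$\frac1{1+A}=\frac{\nu}{\nu(1+d_1)+(1-\nu)t}$$
are Lipschitz in $\nu$. Moreover, $dM/d\nu=\int s\,[s(1-\nu)+\nu]^{-2}d\pi$ is bounded away from zero. With $\alpha_1=N/P$ and $\alpha_2=(N+1)/P$, we conclude that
$$
|\Delta t|+\frac{P}{(N+P)^2}\le C\,\Delta M .
$$
For $N=0$ we take $\mu=\infty$. Both this bound and (13) extend to that case on letting $\alpha_1\downarrow0$.

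Now (19) gives $R_N-R_{N+1}=\Delta\mathcal R+o(1)\Delta M$, uniformly in $N$. By (13),
$$2(\min_ka_k-a_+)\,\Delta M\le\Delta\mathcal R\le2(\max_ka_k-a_-)\,\Delta M .$$
Since $\Delta M>0$, both conclusions follow. $\square$

### C.3 Proof of Theorem 4(b) and (c)

We use two classical facts about finite matrices [10, Chapters 2–3].

- *Fekete's criterion.* If all minors with consecutive rows and consecutive columns are positive, then all minors are positive.
- *Variation diminution.* If all minors of $C$ are positive, then $Cc$ has at most as many sign changes as $c$. If the counts agree and $Cc\ne0$, the first nonzero entries have the same sign.

By (6), and by truncation to finitely many rows, part (b) follows once all consecutive minors of $(C_{Nk})$ are shown to be positive for large $P$. Successive row subtractions turn the minor with rows $N,\dots,N+j-1$ and columns $k_1<\dots<k_j$ into
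$$
\det\big[-\nabla^ig_{k_r}(N)\big]_{i,r=1}^j. \tag{20}
$$
Suppose that for infinitely many $P$ some such minor is nonpositive. Pass to a subsequence with fixed columns that lies in one of the two regimes.

**Regime I.** The deterministic equivalent of the resolvent [15] states that, when $L/P\to x>0$,
$$
g_k(L)\to\frac1{\tau_k+m},\qquad\text{where }m>0\text{ solves }x=m+\sum_l\frac{\rho_lm}{\tau_l+m}.
$$
The solution $m(x)$ is smooth on $[0,\infty)$, with $m'>0$. By Lemma 5, the determinant (20), with row $i$ multiplied by $P^i$, converges to the Wronskian at $x_0$ of the functions $m'(\tau_{k_r}+m)^{-2}$. This Wronskian equals
$$
(m')^{j(j+1)/2}\prod_{r=1}^j\frac{r!}{(\tau_{k_r}+m)^2}\ \prod_{r<r'}\Big(\frac1{\tau_{k_r}+m}-\frac1{\tau_{k_{r'}}+m}\Big)>0,
$$
which is a contradiction.

**Regime II.** Here all columns agree to leading order, so we must first cancel their common terms. Replace column $r$ by the divided difference of the values $g_{k_1},\dots,g_{k_r}$ at the nodes $\tau_{k_1},\dots,\tau_{k_r}$. This is a triangular column operation with positive diagonal, so it preserves the sign of (20). The divided difference equals $\gamma\,\mathbf E\operatorname{tr}(B_rH)$, where
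$$
B_r=\sum_{i\le r}\frac{\Pi_{k_i}}{\rho_{k_i}\prod_{l\le r,\,l\ne i}(\tau_{k_i}-\tau_{k_l})}.
$$
In particular, $\operatorname{tr}(B_rT^i)=0$ for $i<r-1$, and $\operatorname{tr}(B_rT^{r-1})=1$.

The resolvent identity gives
$$
H=\sum_{i<r-1}(-\gamma)^i(H_0T)^iH_0+(-\gamma)^{r-1}(H_0T)^{r-1}H .
$$
We claim that $\mathbf E[(H_0T)^iH_0]$ contributes nothing to the divided difference when $i<r-1$. Write $T=\operatorname{diag}(t_1,\dots,t_P)$ in an eigenbasis. The $l$th diagonal entry of this expectation is a polynomial of degree $i$ in $t_1,\dots,t_P$. By permutation invariance, it has the same form for every $l$ and is symmetric in the entries other than $t_l$.

Express this polynomial through $t_l$ and the power sums $\operatorname{Tr}T^c-t_l^c$ of the other entries. It becomes a polynomial of degree at most $i$ in $t_l$, with coefficients that do not depend on $l$. The trace against $B_r$ therefore vanishes, as claimed.

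By (17), the divided difference multiplied by $\gamma^{-r}$ thus satisfies
$$
(-1)^{r-1}\,\mathbf E\operatorname{tr}\big[B_r(H_0T)^{r-1}H\big]\to(-1)^{r-1}x^{-r}.
$$
Lemma 5 applies to this expression. After positive rescalings of its rows and columns, the determinant converges to the Wronskian at $x=1$ of the functions $(-1)^{r-1}r\,x^{-r-1}$, $r=1,\dots,j$. This Wronskian equals $j!\prod_{r<r'}(r'-r)>0$, again a contradiction. Part (b) follows.

**Prescribed turning points.** Keep the first $S+1$ columns of $C$, and denote the resulting rows by $C_N$. Put $v_i=C_{N_i-1}+C_{N_i}$, and define $c_1,\dots,c_{S+1}$ by expansion along the first row:
$$\det[C_N;v_1;\dots;v_S]=\sum_kc_kC_{Nk}.$$
Set $N_0=0$ and $N_{S+1}=\infty$. For $N_i\le N<N_{i+1}$, move the first row past $v_1,\dots,v_i$ and expand by multilinearity. Every resulting minor has nondecreasing row indices, so it is nonnegative. The minor with rows $N_1-1,\dots,N_i-1,N,N_{i+1},\dots,N_S$ is positive. The determinant therefore has sign $(-1)^i$.

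Take $\tilde\beta=\sum_ka_k\Pi_k\beta$, with $2a_k-1=c_k/\rho_k$ for $k\le S+1$ and $a_k=1/2$ otherwise. By (6), the learning curve changes direction exactly at $N_1,\dots,N_S$. The sequence $(2a_k-1)$ has at most $S$ sign changes by construction, and at least $S$ by part (b). $\square$
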